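# Robust Sub-Gaussian Spectrum Estimation and All-Rank Outlier Removal in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that outliers can be removed once for the whole covariance spectrum, at essentially the cost of reading the data. The input is an $\epsilon$-corrupted set of $n=\Omega(d/\gamma^2)$ samples from a $d$-dimensional distribution that is sub-Gaussian relative to its covariance, where $\epsilon$ is below a small constant and $\gamma=\Theta(\epsilon\log\epsilon^{-1})$. Our algorithm reweights the samples so that every unitarily invariant norm of the empirical covariance is correct up to a factor $1\pm O(\gamma)$. It runs in time $\widetilde O(nd)$, with no polynomial overhead in $\epsilon^{-1}$ and no dependence on a rank, a spectral gap or a condition number. After $\widetilde O(nd/\gamma)$ further work, the ordinary block power method, run for $\Theta(\gamma^{-1}\log(d/\gamma))$ steps on the reweighted data, captures in expectation a $1-O(\gamma)$ fraction of the optimal true variance at every rank. We also estimate all partial sums of the eigenvalues to relative error $O(\gamma)$ in time $\widetilde O(nd/\gamma^3)$. The best previous method we know of takes time $\widetilde O(nd^2/\epsilon^2)$. Our main tool is a quadratic formula that captures, up to constants and a small additive term, how much a deletion lowers the spectrum above a threshold.

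## 1 Introduction

Jambulapati, Li and Tian [JLT20] connected robust principal component analysis (PCA) with Schatten packing. They downweight samples so as to minimize one Schatten norm of the empirical covariance, and then extract one principal component. We consider two problems that ask how far this connection goes.

**Problem 1: Robust spectrum estimation.** We receive samples from a sub-Gaussian distribution with covariance $\Sigma$, of which an $\epsilon$ fraction have been replaced by an adversary. Estimating $\Sigma$ in operator norm appears to need about $d^2$ samples for efficient algorithms [DKS17], whereas $O(d)$ samples suffice for its top eigenvector. Much of what one asks of a covariance lies between these tasks: how much variance $k$ components explain, how many components to keep, or the value of a Schatten norm. Can one reweighting, computed in nearly-linear time from $O(d)$ samples, answer all of these questions?

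**Problem 2: Outlier removal for every rank.** Existing fast algorithms for robust rank-$k$ PCA search for outliers anew for each component. Can the search be done once, at a cost independent of $k$, so that a standard PCA routine is afterwards correct at any rank?

We answer both questions affirmatively.

### 1.1 Previous work

**Robust PCA.** The filter of [JLT20] finds a top direction with error $O(\epsilon\log\epsilon^{-1})$ in time $\widetilde O(nd^2/\epsilon)$; see also [KSKO20]. Their Schatten packing method runs in time $\widetilde O(nd/\epsilon^{4.5})$ under a gap assumption, with larger error. Diakonikolas, Kane, Pensia and Pittas [DKPP23] obtained error $O(\epsilon\log\epsilon^{-1})$ without a gap in time $\widetilde O(nd/\epsilon^2)$, and explained why their method does not reach $\widetilde O(nd)$. Deflation extends this to rank $k$ in time $\widetilde O(ndk/\epsilon^2)$ [JKLPPT24]. Taking $k=d$ gives the fastest earlier solution to Problem 1 that we know of. Sum-of-squares methods estimate a sub-Gaussian covariance in relative spectral norm [DHPT25], with much larger sample size and runtime.

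**Ky Fan objectives.** Packing solvers and regret minimizers for one Ky Fan $k$-norm appear in [CMY20, DKKLT21], with runtimes that grow at least linearly in $k$. Controlling all symmetric norms through logarithmically many top-$k$ sums is a known device in approximation algorithms [GM06, CS19]. For robust mean estimation, polynomial factors in $\epsilon^{-1}$ were removed from the runtime in [DHL19].

**Spectral computations on clean data.** Projections onto large eigenvalues reduce to linear systems [FMMS16], which can be solved by variance reduction [JZ13], including in nonsymmetric form [JS19]. Musco, Netrapalli, Sidford, Ubaru and Woodruff [MNSUW18] used stochastic solvers to approximate spectra faster than matrix multiplication. Lemma 4 and the eigenvalue counting in Corollary 1 adapt these ideas.

### 1.2 Our results

All results use the corruption model of Assumption 1 below, with

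$$0<\epsilon\le\epsilon_0,\qquad 0<\delta\le\tfrac12,\qquad n\ge C\,\frac{d+\log\delta^{-1}}{(\epsilon\log\epsilon^{-1})^2},\qquad \gamma:=C_0\,\epsilon\log\epsilon^{-1}.\tag{1}$$

The constants $\epsilon_0,C,C_0$ depend only on the sub-Gaussian parameter. We write $M(w)=\sum_iw_iX_iX_i^\top$, and $\|\cdot\|_{(k)}$ for the sum of the $k$ largest eigenvalues.

**Robust spectrum estimation.** Our main result is proved in Section 5.

**Theorem 1.** *Under Assumption 1 and (1), Algorithm 3 runs in time $\widetilde O(nd)$. With probability at least $1-\delta$ it returns $w\in[0,\frac1n]^n$ such that*

$$M(w)\succeq(1-\gamma)\Sigma,\qquad \|M(w)\|\le(1+O(\gamma))\|\Sigma\|\ \text{ for every unitarily invariant norm.}\tag{2}$$

The error has optimal order even for $d=1$: moving mass $\epsilon$ of a standard Gaussian to $\pm\sqrt{\log\epsilon^{-1}}$ leaves it $O(1)$-sub-Gaussian. The order $d/\gamma^2$ of the sample size is needed even to distinguish clean Gaussians with covariances $I$ and $I+\Theta(\gamma)vv^\top$, for an unknown unit vector $v$ [CMW15].

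**Corollary 1.** *In the setting of Theorem 1, the following hold with probability at least $1-\delta$.*

1. *In time $\widetilde O(nd/\gamma^3)$ we can compute $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ with $\sum_{i\le k}|\hat\lambda_i-\lambda_i(\Sigma)|=O(\gamma)\|\Sigma\|_{(k)}$ for all $k\in[d]$.*
2. *The weights of Theorem 1 satisfy $\|M(w)-\Sigma\|_p=O(\gamma^{1/p})\|\Sigma\|_p$ in every Schatten norm with $p\ge1$.*

**Outlier removal for every rank.** Correct eigenvalues do not by themselves give eigenvectors of the same accuracy. A second stage of reweighting supplies them.

**Theorem 2.** *Under Assumption 1 and (1), in time $\widetilde O(nd/\gamma)$ we can compute weights $w$ that, with probability at least $1-\delta$, satisfy (2) and the following for every $k\in[d]$. Let $\Omega\in\mathbb R^{d\times k}$ be standard Gaussian, let $q=\lceil\lceil\log_2(d/\gamma)\rceil/\gamma\rceil$, and let $P$ project onto a $k$-dimensional space containing the columns of $M(w)^q\Omega$. Then*

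$$\mathbb E_\Omega\langle P,\Sigma\rangle\ge(1-O(\gamma))\|\Sigma\|_{(k)}.$$

The time in Theorem 2 is that of computing $w$. Running the power method afterwards has its usual cost, which grows with $k$. Runtimes count exact arithmetic operations, and $\widetilde O$ hides powers of $\log\frac{nd}{\epsilon\delta}$ that we have not optimized.

**Approach.** A usual filter scores points against the current eigenvectors. These may rotate as soon as points are removed, so a round is only guaranteed progress polynomially small in $\gamma$. Proposition 1 accounts for the rotation by a quadratic model, which makes choosing a deletion a convex problem over $d\times d$ matrices. We can afford to solve only a thin sketch of that problem, and its solution may overfit. We show that it nevertheless finds half of the optimal deletion, up to a small error. Repeating $O(\log n)$ times, with the price of deletion doubled each time, recovers essentially all of the gain.

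## 2 Preliminaries

**Matrices.** Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are sorted, and $\langle A,A'\rangle=\operatorname{Tr}(A^\top A')$. For symmetric $L$ we write $L=L_+-L_-$ for its positive and negative parts, and $|L|=L_++L_-$. For $N\succeq0$ put $\|T\|_N^2=\operatorname{Tr}(T^\top NT)$. For a tuple of matrices, squared norms are summed over the tuple. By Ky Fan's dominance theorem [Bha97], an inequality between PSD matrices in all the norms $\|\cdot\|_{(k)}$ holds in every unitarily invariant norm.

We use the Johnson–Lindenstrauss (JL) lemma in the following form. If $\Omega$ has $m=O(\zeta^{-2}\log(r/\delta))$ columns with independent $\mathcal N(0,1/m)$ entries, then $\Omega^\top$ preserves the squared lengths of $r$ fixed vectors up to $1\pm\zeta$ with probability $1-\delta$.

**Distributions.** We use the model of [JLT20].

**Assumption 1.** The distribution $\mathcal D$ on $\mathbb R^d$ has mean zero and covariance $\Sigma\ne0$. For a known constant $c$, it satisfies $\mathbb E\exp\langle v,X\rangle\le\exp(c\,v^\top\Sigma v/2)$ for all $v$. An adversary inspects $n$ independent samples and replaces at most $\epsilon n$ of them. The result is $X_1,\dots,X_n$, with untouched indices $G$ and replaced indices $B$.

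We may assume that $\epsilon n$ is an integer and that $\gamma$ is below any fixed constant. The next lemma is proved in Appendix A, and we condition on its conclusion throughout.

**Lemma 1.** *Under Assumption 1 and (1), the following hold with probability $1-\delta/4$.*

- *(a) If $w\in[0,\frac1n]^n$ and $\sum_{i\in G}(\frac1n-w_i)\le3\epsilon$, then $(1-\gamma)\Sigma\preceq\sum_{i\in G}w_iX_iX_i^\top\preceq(1+\gamma)\Sigma$.*
- *(b) If $Z\subseteq G$ and $|Z|\le\epsilon n$, then $\frac1n\sum_{i\in Z}X_iX_i^\top\preceq2\gamma\Sigma$.*
- *(c) For every $Y\succeq0$, fewer than $\epsilon\gamma n$ indices $i\in G$ have $X_i^\top YX_i>\frac\gamma\epsilon\langle Y,\Sigma\rangle$.*

**Weights.** Let $w^0$ give weight $0$ to the $\epsilon n$ longest samples and $\frac1n$ to the others. Call $w$ *safe* if $0\le w\le w^0$ and $\sum_{i\in G}(\frac1n-w_i)\le3\epsilon$. Points of weight zero are ignored. When $w$ is understood, write

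$$M=M(w),\qquad M_B=\sum_{i\in B}w_iX_iX_i^\top,\qquad \tau=\operatorname{Tr}M.$$

The bad points kept by $w^0$ can be matched to distinct discarded good points that are at least as long. Lemma 1 therefore gives, for safe $w$,

$$(1-\gamma)\Sigma\preceq M-M_B\preceq(1+\gamma)\Sigma,\qquad \operatorname{Tr}M_B\le3\gamma\tau,\qquad \max_{i:w_i>0}\|X_i\|^2=O(n\tau).\tag{3}$$

Finally, let $\Lambda=\lceil\log_2(d/\gamma)\rceil$, and let $a$ be the power of two in $(\frac{\gamma}{32\Lambda},\frac{\gamma}{16\Lambda}]$. By (1), $d^2/a^2=\widetilde O(nd)$.

## 3 Progress on the whole spectrum

### 3.1 Potential argument

For $u>0$, let $P_u$ project onto the eigenvalues of $M$ above $u$, and let $S(u)=\langle P_u,M\rangle$ be their sum. For $A\succeq0$ define the *drop*

$$D_u(A)=\operatorname{Tr}(M-uI)_+-\operatorname{Tr}(M-A-uI)_+.$$

Since $\lambda_i(M-A)\le\lambda_i(M)$, the drop is nonincreasing in $u$. It is nondecreasing in $A$, and $0\le D_u(A)\le\langle P_u,A\rangle$. Small thresholds are already handled by (3):

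$$u\le\frac{\tau}{2d}\quad\Longrightarrow\quad S(u)\ge\frac\tau2\quad\text{and}\quad\langle P_u,M_B\rangle\le6\gamma S(u).\tag{4}$$

This is why no condition number enters our runtimes.

Let $\mathcal K$ consist of $d$ and the powers of two below $d$. For safe $w$ define

$$e_k(w)=\log\frac{\|M\|_{(k)}}{(1-\gamma)\|\Sigma\|_{(k)}}\ge0,\qquad e(w)=\max_{k\in\mathcal K}e_k(w),\qquad \Phi(w)=\sum_{k\in\mathcal K}e_k(w).$$

Lowering weights cannot increase these quantities. We have $e\le\Phi\le\Lambda e$, and $\Phi(w^0)=O(\Lambda^2)$ by (3).

**Lemma 2.** *Let $w$ be safe. If $e(w)=O(\gamma)$, then (2) holds. If $w'\le w$ is safe, $\sigma>0$ and $S(t)\le\sigma$, then*

$$\Phi(w')\le\Phi(w)-\frac{D_t(M(w-w'))}{2\sigma}.$$

*Proof.* Each $k\in[d]$ has some $k'\in\mathcal K$ with $k\le k'\le2k$. The numbers $\lambda_i(M)-(1-\gamma)\lambda_i(\Sigma)$ are nonnegative. Their sum up to $k$ is thus at most their sum up to $k'$, which is $O(\gamma)\|\Sigma\|_{(k')}=O(\gamma)\|\Sigma\|_{(k)}$. Ky Fan dominance gives (2).

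For the second claim, let $k$ be the number of eigenvalues of $M$ above $t$. If $k=0$ the drop is zero. Otherwise $\|M\|_{(k')}\le2\sigma$, and passing to $w'$ lowers this norm by at least $D_t(M(w-w'))$. ∎

Conversely, if some norm is too large, then removing a small fraction of every outlier causes a large drop at some threshold.

**Lemma 3.** *If $w$ is safe and $e(w)\ge800\gamma$, there is $u\ge\frac{\tau}{2d}$ with $S(u)>0$ and*

$$D_u\Big(\frac{M_B}{2\Lambda}\Big)\ge\frac{\min(e(w),1)}{256\Lambda}\,S((1-4a)u).$$

*Proof.* Put $\alpha=\min(e(w),1)/4$. By (3), some $k$ has $\|M-M_B\|_{(k)}\le(1-\alpha)\|M\|_{(k)}$. Let $p=4\Lambda/\alpha$ and $\beta=1-1/p$, so that $\beta\le1-4a$ and $\beta^p\ge\frac14$.

Let $\pi_t$ be the probability measure on $[0,t]$ with distribution function $(u/t)^p$, and set $f_t(x)=\int(x-u)_+\,d\pi_t(u)$. Then $f_t'(x)=\min(1,(x/t)^p)$, and for every $\beta'\in(0,1]$,

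$$f_t'(M)=\int P_u\,d\pi_t(u),\qquad\int S(\beta'u)\,d\pi_t(u)\le\beta'^{-p}\langle f_t'(M),M\rangle.\tag{5}$$

For $A\succeq0$ let $K(A)=\inf_{t>0}\{kt+\operatorname{Tr}f_t(A)\}$. Since $f_t(x)=tf_1(x/t)$ with $f_1$ convex, $K$ is convex and positively homogeneous. Moreover

$$(x-t)_+\le f_t(x)\le(x-t)_++\tfrac tp\min(1,(x/t)^p).$$

The lower bound gives $K(A)\ge\|A\|_{(k)}$. The upper bound, at $t=d^{1/p}\lambda_k(A)$ or as $t\to0$ if this is zero, gives

$$K(A)\le d^{1/p}(1+\tfrac2p)\|A\|_{(k)}\le\exp(\alpha/4)\|A\|_{(k)}.$$

Hence $K(M-M_B)<(1-\frac\alpha2)K(M)$. By convexity, $K(M-\frac{M_B}{2\Lambda})<\beta K(M)=K(\beta M)$. So some $t$ has $\operatorname{Tr}f_t(M-\frac{M_B}{2\Lambda})<\operatorname{Tr}f_t(\beta M)$. For this $t$,

$$\int D_u\Big(\frac{M_B}{2\Lambda}\Big)d\pi_t>\operatorname{Tr}f_t(M)-\operatorname{Tr}f_t(\beta M)\ge\frac{\langle f'_t(M),M\rangle}{4p}\ge\frac1{16p}\int S(\beta u)\,d\pi_t.$$

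Thus some $u$ has $D_u(\frac{M_B}{2\Lambda})>\frac{\alpha}{64\Lambda}S(\beta u)$, which gives the claimed bound. The drop is positive, so $S(u)>0$. Since $\alpha\ge200\gamma$, (4) excludes $u\le\frac\tau{2d}$. ∎

### 3.2 A quadratic model of the drop

Fix $t\in[\frac\tau{4d},\tau]$, and put $L=M-tI$ and $R=M+tI$. With $b$ ranging over $1,\frac12,\frac14,\dots,a$, define

$$N^{(b)}=bR+\frac1bL^2R^{-1},\qquad N=\Big(\sum_b(N^{(b)})^{-1}\Big)^{-1}.$$

All of these matrices are functions of $M$. On an eigenvector where $|L|R^{-1}$ equals $r\in[0,1]$, the matrix $RN^{-1}$ equals $\sum_b\frac b{b^2+r^2}$. Summing geometric series bounds this above by $4/\max(r,a)$. The smallest $b\ge\max(r,a)$ bounds it below by $1/(4\max(r,a))$. With the maximum taken eigenvalue by eigenvalue, we obtain

$$\tfrac14\max(|L|,aR)\preceq N\preceq4\max(|L|,aR).\tag{6}$$

So $N$ is a rational substitute for $|L|$.

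We next cut the spectrum above $t$ into bands. Let $a_j=2^ja$, and let $J$ be least with $a_Jt\ge\tau$. Let $\psi_j$ be any $[0,1]$-valued function that vanishes on $[0,(1+a_j)t]$ and equals $1$ on $[(1+2a_j)t,\infty)$. For $0\le j<J$ put

$$\Xi_j=\psi_j(M)-\psi_{j+1}(M),\qquad\Psi=\sum_j\Xi_j=\psi_0(M),\qquad N_j=N+a_jtI.$$

We have $0\preceq\Xi_j\preceq I$, and $\Xi_j$ is supported on the eigenvalues of $L$ in $(a_jt,4a_jt)$. At most two of the $\Xi_j$ are nonzero on any eigenvector. Since $R=L+2tI$, (6) gives

$$\tfrac14|L|+a_jtI\preceq N_j\preceq4|L|+9a_jtI.\tag{7}$$

Our model of the drop is

$$\Gamma(A)=\sum_j\ \min_{T_j\in\mathbb R^{d\times d}}\Big\{\|T_j-\Xi_j\|_{N_j}^2+\|T_j\|_A^2\Big\}.$$

It is concave and nondecreasing in $A\succeq0$. The minimizers are $T_j=(N_j+A)^{-1}N_j\Xi_j$.

**Proposition 1.** *For every $A\succeq0$,*

$$\tfrac1{13}\Gamma(A)\le D_t(A)\le136\,\Gamma(A)+32aS(t).$$

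*Proof.* Write $P=P_t$. For any orthogonal projection $Q$,

$$\operatorname{Tr}L_+-\langle Q,L-A\rangle=\langle I-Q,L_+\rangle+\langle Q,L_-\rangle+\langle Q,A\rangle=\|Q-P\|_{|L|}^2+\langle Q,A\rangle.\tag{8}$$

The minimum of (8) over $Q$ is $D_t(A)$.

*Lower bound.* Take a minimizing $Q$ and try $T_j=Q\Xi_j$, so that $T_j-\Xi_j=(Q-P)\Xi_j$. We have $\sum_j\Xi_j^2\preceq I$ and $\sum_ja_jt\,\Xi_j^2\preceq|L|$. Since $Q-P$ is symmetric, (7) gives

$$\Gamma(A)\le(4+9)\|Q-P\|^2_{|L|}+\langle Q,A\rangle\le13D_t(A).$$

*Upper bound.* Let $T$ be the sum of the minimizers $T_j$, and abbreviate $\Gamma=\Gamma(A)$. Both $T_j$ and $T_j-\Xi_j$ annihilate every eigenvector that $\Xi_j$ annihilates. Apply them to an eigenbasis of $M$, and use the overlap bound of two together with (7). This yields

$$\|T\|_A^2\le2\Gamma,\qquad\|T-\Psi\|_{|L|}^2\le8\Gamma,\qquad\|(T-\Psi)^\top\|_{|L|}^2\le2\sum_j4a_jt\|T_j-\Xi_j\|_{\mathrm F}^2\le8\Gamma.$$

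Also $\|\Psi-P\|^2_{|L|}\le2aS(t)$. So for $E=T-P$, both $\|E\|^2_{|L|}$ and $\|E^\top\|_{|L|}^2$ are at most $\kappa:=16\Gamma+4aS(t)$.

We now round $T$ to a projection. Let $Q$ project onto the eigenvalues of $TT^\top$ that are at least $\frac14$. Then $Q\preceq4TT^\top$, so

$$\langle Q,A\rangle\le8\Gamma,\qquad\langle Q,L_-\rangle\le4\|T\|_{L_-}^2=4\|E\|^2_{L_-}\le4\kappa.$$

For the remaining term of (8), use the identity

$$(I-TT^\top)L_+^{1/2}=-EL_+^{1/2}-TE^\top L_+^{1/2}.$$

Multiply it on the left by $I-Q$. On the range of $I-Q$ we have $I-TT^\top\succeq\frac34I$, and $(I-Q)T$ has operator norm at most $\frac12$. Therefore $\frac34\|(I-Q)L_+^{1/2}\|_{\mathrm F}\le\frac32\sqrt\kappa$, that is, $\langle I-Q,L_+\rangle\le4\kappa$. By (8), $D_t(A)\le8\kappa+8\Gamma$. ∎

We record one consequence. If $A\preceq M$, then $N_j\succeq\frac a4A$ by (6). Hence $\Gamma(A)\ge\frac a8\sum_j\|\Xi_j\|_A^2\ge\frac a{16}\|\Psi\|_A^2$, and

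$$D_t(A)\ge\frac a{208}\langle\Psi^2,A\rangle\qquad\text{for }0\preceq A\preceq M.\tag{9}$$

## 4 All-rank outlier removal via filtering

We need two numerical routines, whose proofs are in Appendix B. Each succeeds with high probability, at a cost polylogarithmic in the inverse failure probability.

**Lemma 4.** *Let $t>0$ and $\omega,\iota\in(0,1]$. There is a deterministic $[0,1]$-valued function $\psi$, equal to $0$ on $[0,t]$ and to $1$ on $[(1+\omega)t,\infty)$, such that $\psi(M)v$ can be computed to error $\iota\|v\|$ for any $v$. The time is $\widetilde O(nd+d(1+\tau/t)/\omega^2)$, where $\widetilde O$ also hides logarithms of $1+\tau/t$, $1/\omega$ and $1/\iota$.*

From now on the $\psi_j$ of Section 3.2 come from Lemma 4 with $\omega=a/2$. Thus $\Psi$ and each $\Xi_j$ can be applied to inverse polynomial accuracy in time $\widetilde O(nd)$.

Call a pair $(t,\sigma)$ a *level* if $\frac\tau{4d}\le t\le\tau$ and $\sigma\ge\max(S(t),\frac\tau d)$.

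**Lemma 5.** *In time $\widetilde O(nd)$ we can compute a list of at most $\Lambda$ levels with the following property. For every $u\ge\frac\tau{2d}$ with $S(u)>0$, some listed level has $(1+2a)t\le u$ and $\sigma\le8S((1-4a)u)$.*

> **Algorithm 1: $\mathsf{Filter}(w)$**
>
> 1. Compute the list of Lemma 5.
> 2. For each listed $(t,\sigma)$, compute scores with $\|\Psi X_i\|^2\le s_i\le2\|\Psi X_i\|^2+\gamma\sigma$. Put $v_i=(s_i-5\gamma\sigma/\epsilon)_+$.
> 3. If $\sum_iw_iv_i\le64\gamma\sigma$ at every level, return $w$. Otherwise choose a level where this fails.
> 4. Starting from $r=1/\max_iv_i$, double $r$ until $w_i'=w_i/(1+rv_i)$ satisfies $\sum_iw_i'v_i\le32\gamma\sigma$.
> 5. Set $w\gets w'$ and go to Line 1.

The scores in Line 2 come from a JL sketch $\Psi\Omega$. The additive $\gamma\sigma$ absorbs the numerical error of Lemma 4.

**Proposition 2.** *Suppose $0\le w\le w^0$ and $\sum_{i\in G}(\frac1n-w_i)\le2\epsilon$. With probability $1-\delta/4$, Algorithm 1 stops in time $\widetilde O\big(nd(1+\Phi(w)/\gamma^2)\big)$. Its output is safe, has $e=O(\gamma)$, and satisfies*

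$$\langle P_u,M_B\rangle\le552\,\gamma\,S((1-4a)u)\qquad\text{for all }u>0.\tag{10}$$

*Proof.* Consider an iteration that starts from safe weights. Then $\langle\Psi^2,\Sigma\rangle\le2\langle\Psi^2,M\rangle\le2\sigma$. If $v_i>0$, then $\|\Psi X_i\|^2>2\gamma\sigma/\epsilon$. We also always have $v_i\le2\|\Psi X_i\|^2$. Parts (c) and (b) of Lemma 1 give $\sum_{i\in G}w_iv_i\le8\gamma\sigma$.

The first value of $r$, and each doubling, at most halves $\sum_iw_i'v_i$. This sum therefore ends in $(16\gamma\sigma,32\gamma\sigma]$. It is at most $1/r$, so by (3) there are $\widetilde O(1)$ doublings. Since $w_i-w_i'=rw_i'v_i$, the update removes more weight from $B$ than from $G$. The total weight removed from $G$ is thus at most $\epsilon$, and the weights stay safe.

The removed matrix $A=M(w-w')$ satisfies

$$\langle\Psi^2,A\rangle\ge\tfrac12\sum_i(w_i-w_i')v_i\ge16\gamma\sigma.$$

By (9) and Lemma 2, $\Phi$ falls by $\Omega(a\gamma)$. This gives the runtime, and allows a union bound over the subroutine calls.

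At termination, every listed level has $\langle\Psi^2,M_B\rangle\le5\gamma\sigma+64\gamma\sigma$. Since $P_u\preceq\Psi^2$ when $(1+2a)t\le u$, Lemma 5 and (4) give (10). Finally, (10) implies $D_u(\frac{M_B}{2\Lambda})\le\frac{276\gamma}{\Lambda}S((1-4a)u)$ for all $u$, so Lemma 3 forces $e=O(\gamma)$. ∎

Condition (10) is what the power method needs. The next lemma is proved in Appendix B.

**Lemma 6.** *Safe weights satisfying (10) have the property in Theorem 2 for every $k$.*

## 5 Robust spectrum estimation in nearly-linear time

We now replace the many small steps of Algorithm 1 by a few large ones. In Sections 5.1 and 5.2, fix safe weights $w\in\{0,\frac1n\}^n$, a level $(t,\sigma)$, and the matrices of Section 3.2.

### 5.1 Solving the sketched problem

For a tuple $V=(V_j)_{j<J}$ of $d\times m$ matrices, define its scores and its size by

$$s_i(V)=\sum_j\|V_j^\top X_i\|^2,\qquad|V|^2=\sum_j(4+2/a_j)\|V_j\|_{N_j}^2.$$

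For a fractional deletion $y\in[0,1]^n$, let $A_y=\sum_iw_iy_iX_iX_i^\top$, and let $V^y$ be the tuple with

$$V^y_j=(N_j+A_y)^{-1}N_jV_j.$$

It minimizes $\|U_j-V_j\|_{N_j}^2+\|U_j\|^2_{A_y}$ over $U_j$, for each $j$. Comparing with $U_j=0$ gives $\|V_j^y-V_j\|_{N_j}\le\|V_j\|_{N_j}$. By (7), $R\preceq(4+2/a_j)N_j$. On the support of $\Xi_j$, the matrix $(4+2/a_j)N_j$ is in turn at most $100M$. Hence

$$\|V\|_R\le|V|,\qquad\|V^y-V\|_R\le|V|,\qquad|\Xi|^2\le100\sigma.\tag{11}$$

Given thresholds $\theta_i\ge0$, we measure the disagreement between $y$ and the scores of $U$ by

$$\Delta_y(U)=\sum_iw_i\Big[(1-y_i)(s_i(U)-\theta_i)_++y_i(\theta_i-s_i(U))_+\Big]\ge0.$$

**Lemma 7.** *Let $|V|^2\le400\sigma$ and $\zeta\in(0,1)$. Given $V$ and the thresholds, in time $\widetilde O(nd+md^2/(\zeta a)^2)$ we can compute a random tuple $U$ such that, for every fixed $y\in[0,1]^n$,*

$$\mathbb E\Big[\frac a2\|U-V^y\|_R^2+\Delta_y(U)\Big]\le\Delta_y(V^y)+\zeta a\sigma.$$

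*Proof.* We write the problem as a saddle point problem in which $M$ appears only linearly, and apply stochastic descent–ascent [NJLS09].

Let $\ell=O(\log a^{-1})$ be the number of scales $b$. The variable is $z=(E^b,H^b)_b$, where each $E^b$ and $H^b$ is a tuple shaped like $V$. Put $E=\sum_bE^b$ and $\rho(E)=\sum_ja_jt\|E_j\|_{\mathrm F}^2$, and define

$$\mathcal L=\sum_b\Big(b\|E^b\|_R^2+2\langle H^b,LE^b\rangle-b\|H^b\|_R^2\Big)+\rho(E)+\sum_iw_i\big(s_i(V+E)-\theta_i\big)_+.$$

This is convex in $(E^b)$ and concave in $(H^b)$. We use the norm

$$[z]^2=\sum_b\big(\|E^b\|_R^2+\|H^b\|_R^2\big)+\rho(E).$$

*The comparison point.* Write $\mathcal L=\mathcal Q+\Delta_y(V+E)$. Up to a constant, $\mathcal Q$ is the quadratic obtained by replacing the last sum in $\mathcal L$ with $\|V+E\|^2_{A_y}$. Maximizing the first sum over $(H^b)$ gives $\sum_b\|E^b\|^2_{N^{(b)}}$. Minimizing this over the decompositions of $E$ gives $\|E\|_N^2$. So the saddle point $\bar z$ of $\mathcal Q$ satisfies

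$$V+\bar E=V^y,\qquad\bar E^b=(N^{(b)})^{-1}N\bar E,\qquad\bar H^b=(bR)^{-1}L\bar E^b.$$

The matrices that map $\bar E$ to $\bar E^b$ and to $\bar H^b$ commute with $R$. The first has norm at most $1$. By (6), the second has eigenvalues of magnitude at most $4r\max(r,a)/(b^2+r^2)\le4$. By (11), and since $\rho(\bar E)\le|V|^2$,

$$[\bar z]^2=O(\ell\sigma),\qquad\|\bar z\|^2_{\mathrm F}=O(\ell\sigma/t).$$

Let $\operatorname{gap}(z)=\mathcal L((E^b),(\bar H^b))-\mathcal L((\bar E^b),(H^b))$, a convex function of $z$. Because $\bar z$ is the saddle point of $\mathcal Q$, the contribution of $\mathcal Q$ to the gap is at least $\sum_bb\|E^b-\bar E^b\|_R^2$. Cauchy–Schwarz and $\sum_b1/b\le2/a$ then give

$$\operatorname{gap}(z)\ge\frac a2\|V+E-V^y\|_R^2+\Delta_y(V+E)-\Delta_y(V^y).\tag{12}$$

Let $g(z)$ consist of a subgradient of $\mathcal L$ in $(E^b)$ and the negative gradient in $(H^b)$. Strong convexity and concavity give

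$$\langle g(z),z-\bar z\rangle\ge\operatorname{gap}(z)+a[z-\bar z]^2.\tag{13}$$

*The algorithm.* Sample $i$ with probability $w_i\|X_i\|^2/\tau$, and let $\widehat M=\tau X_iX_i^\top/\|X_i\|^2$. For any matrix $T$,

$$\mathbb E\widehat M=M,\qquad\mathbb E\|\widehat MT\|_{\mathrm F}^2=\tau\|T\|_M^2.\tag{14}$$

Form an unbiased estimate $\hat g$ of $g$ as follows. In the gradient of the first sum, replace $M$ by $\widehat M$. For the last sum, use $2\cdot\mathbf 1[s_i(V+E)>\theta_i]\,\widehat M(V+E)$. This costs $\widetilde O(md)$ time. Since $t\le\tau$ and $a_jt\le\tau$ for $j<J$, (14) gives

$$\mathbb E\|\hat g(z)\|_{\mathrm F}^2=O(\ell^2\tau)\big([z]^2+\|V\|_R^2\big)=O(\ell^2\tau)[z-\bar z]^2+O(\ell^3\tau\sigma).$$

Start at $z=0$ and iterate $z^+=z-\eta\hat g(z)$, where $\eta$ is a small constant times $\zeta a/(\ell^3\tau)$. The last term of (13) absorbs the first variance term, so

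$$\mathbb E\|z^+-\bar z\|_{\mathrm F}^2\le\|z-\bar z\|_{\mathrm F}^2-2\eta\operatorname{gap}(z)+O(\eta^2\ell^3\tau\sigma).$$

The average of the first $\nu$ iterates therefore has expected gap $O\big(\frac{\ell\sigma}{t\eta\nu}+\eta\ell^3\tau\sigma\big)$. This is at most $\zeta a\sigma$ for some $\nu=O(\ell^4\tau/(t\zeta^2a^2))$, and $\tau/t\le4d$. Return $U=V+E$ at the average and apply (12). The algorithm does not depend on $y$. ∎

### 5.2 From sketches to deletions

> **Algorithm 2: $\mathsf{Trim}(w,t,\sigma)$**
>
> 1. Set $h=\lceil\log_2n\rceil$, $\zeta=1/(40h^2)$, $Z=\emptyset$ and $\theta=6800\gamma\sigma/\epsilon$.
> 2. Repeat $h$ times:
>    - (a) Draw a fresh JL matrix $\Omega$ with $m=O(\zeta^{-2}\log\frac{nd}{a\zeta})$ columns. Compute $V_j\approx\Xi_j\Omega$ by Lemma 4.
>    - (b) Compute $U$ by Lemma 7, with $\theta_i=0$ for $i\in Z$ and $\theta_i=(1+\zeta)\theta$ otherwise.
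>    - (c) If $\|U\|_M^2\le1700\sigma$, add to $Z$ every $i$ with $s_i(U)>\theta/2$.
>    - (d) Set $\theta\gets2\theta$.
> 3. Return $Z$.

**Proposition 3.** *Algorithm 2 runs in time $\widetilde O(nd)$ and always returns a set with $|Z\cap G|\le h\epsilon\gamma n$. With probability at least $\frac12$,*

$$D_t\Big(\sum_{i\in Z}w_iX_iX_i^\top\Big)\ge\frac1{1768}D_t\Big(\frac{M_B}{2\Lambda}\Big)-O\Big(\frac{\gamma\sigma}\Lambda\Big).$$

*Proof.* The runtime follows from Lemmas 4 and 7. When the test in Line 2(c) passes, $Y=\sum_jU_jU_j^\top$ has $\langle Y,\Sigma\rangle\le3400\sigma$. By Lemma 1(c), each round adds fewer than $\epsilon\gamma n$ good points.

For the progress bound, consider the best net gain when deletions outside $Z$ have price $\theta$:

$$W(Z,\theta)=\max\Big\{\Gamma(A_y)-\theta\sum_{i\notin Z}w_iy_i\ :\ y\in[0,1]^n,\ y_i=1\text{ for }i\in Z\Big\}.$$

We claim that, given the past, a round taking $(Z,\theta)$ to $(Z',2\theta)$ satisfies

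$$W(Z',2\theta)\ge W(Z,\theta)-a\sigma/h\tag{15}$$

with probability at least $1-11\zeta h$.

*The optimal deletion.* Fix a maximizer $y$ before $\Omega$ is drawn. Put $s_i^*=s_i(\Xi^y)$, and let $\chi=\theta\sum_{i\notin Z}w_iy_i$ be its cost. The derivative of $\Gamma(A_y)$ in $y_i$ is $w_is_i^*$. So for $i\notin Z$,

$$y_i>0\ \Rightarrow\ s_i^*\ge\theta,\qquad y_i<1\ \Rightarrow\ s_i^*\le\theta.\tag{16}$$

*The sketch at the optimum.* The map $V\mapsto V^y$ multiplies on the left, so $(\Xi\Omega)^y=\Xi^y\Omega$. Apply JL to the vectors $(\Xi_j^y)^\top X_i$ and to the rows of the matrices $N_j^{1/2}\Xi_j$. With probability $1-\zeta$,

$$|V|^2\le400\sigma,\qquad|s_i(V^y)-s_i^*|\le\zeta s_i^*+\zeta a\sigma\quad\text{for all }i.$$

The slack in these bounds covers the error in Line 2(a). Inverse polynomial accuracy suffices there, because $V\mapsto V^y$ has norm $O(d/a)$, $N_j\preceq O(d\sigma)I$, and $\|X_i\|^2=O(nd\sigma)$. Indices in $Z$ contribute nothing to $\Delta_y$. So (16) gives $\Delta_y(V^y)\le2\zeta\chi+\zeta a\sigma$. By Lemma 7 and Markov's inequality, with probability $1-8\zeta h$,

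$$\Delta_y(U)\le\frac{\chi+a\sigma}{4h}.\tag{17}$$

*The test passes.* Let $\hat y$ maximize the differentiable concave function

$$y'\mapsto\min_{U'}\Big\{\sum_j\|U'_j-V_j\|_{N_j}^2+\sum_iw_iy_i'\big(s_i(U')-\theta_i\big)\Big\}$$

over $[0,1]^n$. Its optimality conditions say that $\Delta_{\hat y}(V^{\hat y})=0$. It does not depend on the randomness of Lemma 7, so that lemma gives $\mathbb E\|U-V^{\hat y}\|_R^2\le2\zeta\sigma$. By (11), $\|V^{\hat y}\|_R\le40\sqrt\sigma$. Thus $\|U\|_M^2\le41^2\sigma\le1700\sigma$ with probability $1-2\zeta$.

*Half of the optimal deletion is found.* When the test passes, every $i\notin Z'$ has $s_i(U)\le\theta/2$. Such an index contributes at least $w_iy_i\theta/2$ to $\Delta_y(U)$. By (17),

$$2\theta\sum_{i\notin Z'}w_iy_i\le4\Delta_y(U)\le\chi+a\sigma/h.$$

Raise $y$ to $1$ on $Z'$. This does not decrease $\Gamma$, and the resulting vector is feasible for $W(Z',2\theta)$. This proves (15).

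With probability at least $1-11\zeta h^2>\frac12$, inequality (15) holds in all rounds. By (11), $\sum_iw_is_i^*\le400\sigma$, so $s_i^*\le400n\sigma$. The final price exceeds this, so (16) forces the final maximizer to be $\mathbf 1_Z$. At the start, $y=\mathbf 1_B/(2\Lambda)$ is feasible and costs at most $3400\gamma\sigma/\Lambda$. Therefore

$$\Gamma(A_{\mathbf 1_Z})\ge\Gamma\Big(\frac{M_B}{2\Lambda}\Big)-\frac{3400\gamma\sigma}{\Lambda}-a\sigma.$$

Now apply both sides of Proposition 1, using $S(t)\le\sigma$ and $a\le\gamma/\Lambda$. ∎

### 5.3 Algorithm and analysis

> **Algorithm 3: $\mathsf{SpectrumClean}$**
>
> 1. Set $w=w^0$ and $K=\lceil C_1(\Lambda^3+\log\delta^{-1})\rceil$, for a large constant $C_1$.
> 2. If $\gamma K\Lambda\lceil\log_2n\rceil>1$, return $\mathsf{Filter}(w)$.
> 3. Repeat $K$ times: compute the list of Lemma 5, run $\mathsf{Trim}(w,t,\sigma)$ for each listed pair, and then set $w_i=0$ on the union of the returned sets.
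> 4. Return $w$.

*Proof of Theorem 1.* If Line 2 applies, then $1/\gamma=\widetilde O(1)$, and the theorem follows from Proposition 2 and Lemma 2. We stop $\mathsf{Filter}$ if it exceeds its time bound.

Otherwise the runtime is $\widetilde O(nd)$ by Lemma 5 and Proposition 3. Line 3 deletes at most $K\Lambda h\epsilon\gamma n\le\epsilon n$ good points in total. By induction the weights stay safe, and at most $2\epsilon$ weight is missing from $G$.

Suppose that an iteration starts with $e(w)\ge C_2\gamma$, for a large constant $C_2$. If the computation of Lemma 5 succeeds, then by Lemma 3 and monotonicity in the threshold, some listed level has

$$D_t\Big(\frac{M_B}{2\Lambda}\Big)\ge\frac{\min(e(w),1)\,\sigma}{2048\Lambda}.$$

By Proposition 3 and Lemma 2, with probability at least $\frac13$ given the past, the iteration lowers $\Phi$ by

$$\Omega\Big(\frac{\min(e(w),1)}{\Lambda}\Big)\ge\Omega\Big(\min\Big(\frac{\Phi(w)}{\Lambda^2},\frac1\Lambda\Big)\Big).$$

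Initially $\Phi=O(\Lambda^2)$. We have $e\le\Phi$, and neither quantity ever increases. So $O(\Lambda^3)$ successful iterations bring $e$ below $C_2\gamma$. By a Chernoff bound, $K$ iterations suffice with probability $1-\delta/4$. Lemma 2 then gives (2). ∎

*Proof of Theorem 2.* If Algorithm 3 returns on Line 2, its output already satisfies (10). Otherwise its output has $\Phi=O(\Lambda\gamma)$ and is missing at most $2\epsilon$ weight from $G$. Running $\mathsf{Filter}$ on it takes time $\widetilde O(nd/\gamma)$ by Proposition 2. In both cases Lemmas 2 and 6 finish the proof. ∎

Corollary 1 is proved in Appendix C.

## A Concentration

*Proof of Lemma 1.* The empirical second moment of $m$ clean samples lies between $(1-x)\Sigma$ and $(1+x)\Sigma$, except with probability $\exp(O(d)-\Omega(m\min(x,x^2)))$ [JLT20, Appendix A.1]. For the full clean sample we may take $x=O(\epsilon\log\epsilon^{-1})$. For a fixed $m$, a union bound shows that with probability $1-\delta/12$, every set $Z$ of $m$ clean samples satisfies

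$$\frac1m\sum_{X\in Z}XX^\top\preceq O\Big(1+\log\frac nm+\frac{d+\log\delta^{-1}}m\Big)\Sigma.\tag{18}$$

Take $m=4\epsilon n$. Then any $4\epsilon n$ clean samples contribute at most $O(\epsilon\log\epsilon^{-1})\Sigma$ to the second moment of the full sample. This gives (b). It also gives (a), since a fractional deletion is a convex combination of deletions of sets.

Next take $m=\lceil\epsilon\gamma n\rceil$. By (1), the right side of (18) is $O(\log\epsilon^{-1})\Sigma$, which is at most $\frac\gamma\epsilon\Sigma$ for large $C_0$. If (c) failed, averaging over $m$ offending indices would contradict this bound. ∎

## B Deferred proofs from Section 4

### B.1 Proof of Lemma 4

Put $t'=(1+\frac\omega2)t$ and $r(x)=\frac{x-t'}{x+t'}$. Outside $(t,(1+\omega)t)$ we have $|r|\ge\omega/7$. With $b$ ranging over the powers of two in $[\omega/8,1]$, let

$$g(x)=\frac14\sum_b\frac{b\,r(x)}{b^2+r(x)^2}.$$

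Then $|g|\le1$, $g$ has the sign of $r$, and $|g|\ge\frac1{10}$ whenever $|r|\ge\omega/7$.

The function $\Pr[\operatorname{Bin}(\nu,\frac{1+g}2)>\frac\nu2]$ is a polynomial of degree at most $\nu$ in $g$, with values in $[0,1]$. For some $\nu=O(\log\frac2\iota)$, Hoeffding's inequality puts it within $\iota/2$ of the required value $0$ or $1$ outside $(t,(1+\omega)t)$. Define $\psi$ to equal this polynomial inside that interval. Its coefficients have size $2^{O(\nu)}$. It therefore suffices to apply $g(M)$ a total of $\nu$ times, each to accuracy polynomial in $\iota$.

Write $R'=M+t'I$ and $K=bR'+\mathrm i(M-t'I)$. The term of the sum at scale $b$ is $-bR'\operatorname{Im}K^{-1}$, so we must solve systems $Kz=v$. Let $\widehat K$ be $K$ with $M$ replaced by the sample $\widehat M$ from (14). With $\tau'=\tau+t'$, every complex vector $x$ satisfies

$$\operatorname{Re}x^*Kx=b\|x\|_{R'}^2,\qquad\mathbb E\|\widehat Kx\|^2\le4\tau'\|x\|_{R'}^2.$$

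An epoch starts at $z_0$, computes $Kz_0-v$, and iterates

$$z_{j+1}=z_j-\eta\big(\widehat K(z_j-z_0)+Kz_0-v\big),\qquad\eta=\frac b{64\tau'}.$$

The errors $x_j=z_j-K^{-1}v$ obey $x_{j+1}=x_j-\eta(\widehat Kx_j-(\widehat K-K)x_0)$. Hence

$$\mathbb E\|x_{j+1}\|^2\le\|x_j\|^2-2\eta b\|x_j\|_{R'}^2+\frac{\eta b}8\big(\|x_j\|_{R'}^2+\|x_0\|_{R'}^2\big).$$

Sum over $\lceil8/(\eta bt')\rceil$ steps and use $\|x_0\|^2\le\|x_0\|_{R'}^2/t'$. The average iterate has expected squared $R'$-error at most $\frac14\|x_0\|^2_{R'}$. An epoch costs $\widetilde O(nd+d\tau'/(b^2t'))$. Logarithmically many epochs, followed by Markov's inequality, give the required accuracy and confidence. ∎

### B.2 Proof of Lemma 5

Let $t_j=(1+a)^j\frac\tau{4d}$. Apply JL to $\|\psi(M)\|_M^2$, where $\psi$ is the function of Lemma 4 that rises from $t_{j-1}$ to $t_j$. In time $\widetilde O(nd)$ this gives an estimate with

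$$S(t_j)\le\widehat S_j\le2S(t_{j-1})+\frac\tau{2d}.$$

Consider each $\sigma=2^i\tau/d$ with $0\le i\le\log_2(8d)$. Once $t_{j-1}\ge\tau$, we have $\widehat S_j\le\sigma$. Bisection therefore finds $j\ge0$ such that $\widehat S_j\le\sigma$, and either $j=0$ or $\widehat S_{j-1}>\sigma$. Then $S(t_j)\le\sigma$, and either $j=0$ or $S(t_{j-2})>\sigma/4$. List $(t_j,\sigma)$ if $t_j\le\tau$.

Given $u$ as in the lemma, let $u'=u/(1+a)^4\ge(1-4a)u$. Since $S(u)>0$, we have $\tau/d\le S(u')\le\tau$. Choose $\sigma\in[4S(u'),8S(u'))$ among the values considered, and let $j$ be its index. If $j=0$, then $t_j\le u/2$. Otherwise $S(t_{j-2})>S(u')$, so $t_{j-2}<u'$. In both cases $(1+2a)t_j\le u<\tau$, as required. ∎

### B.3 Proof of Lemma 6

If $M$ has rank at most $k$, then almost surely the range of $P$ contains that of $M$, and hence that of $\Sigma$. So assume the rank exceeds $k$. Work in an eigenbasis of $M$, with eigenvalues $\lambda_i$. By (3), it suffices to prove

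$$\mathbb E\langle P,M\rangle\ge(1-O(\gamma))\|M\|_{(k)},\qquad\mathbb E\langle P,M_B\rangle=O(\gamma)\|M\|_{(k)}.$$

*Empirical variance.* This is the usual analysis of the power method. Split $\Omega$ into its first $k$ rows $\Omega_1$ and its remaining rows $\Omega_2$, and put $Z=\Omega_2\Omega_1^{-1}$. We have $\Pr[\|\Omega_1^{-1}\|_{\rm op}\ge x]=O(\sqrt k/x)$ [SST06]. So $\|Z\|_{\mathrm F}^2\le\exp(O(\Lambda))$ with probability $1-\gamma$.

The range of $P$ is the column space of $\binom IF$, where $F_{ji}=Z_{ji}(\lambda_j/\lambda_i)^q$ for $i\le k<j$. Therefore

$$1-P_{ii}\le\|Z\|_{\mathrm F}^2(\lambda_k/\lambda_i)^{2q},\qquad P_{jj}\le\|Z\|_{\mathrm F}^2(\lambda_j/\lambda_k)^{2q}.$$

Now use the identity

$$\|M\|_{(k)}-\langle P,M\rangle=\sum_{i\le k}(\lambda_i-\lambda_k)(1-P_{ii})+\sum_{j>k}(\lambda_k-\lambda_j)P_{jj}.$$

Eigenvalues within a factor $\exp(C'\gamma)$ of $\lambda_k$ contribute $O(\gamma k\lambda_k)$ in total. For a large constant $C'$, each other term is at most $\gamma\lambda_1/d$, since $q\ge\Lambda/\gamma$. The event of probability $\gamma$ costs at most $\gamma\|M\|_{(k)}$.

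*Variance due to outliers.* If $M$ has rank at most $2k+2$, then $\operatorname{Tr}M_B\le3\gamma\tau\le12\gamma\|M\|_{(k)}$. Otherwise set $p=2q$, and choose $t$ so that the numbers $c_i=\min(1,(\lambda_i/t)^p)$ sum to $2k+2$. With $f_t$ defined as in Lemma 3 for this $p$, we show that $\mathbb EP\preceq f_t'(M)$. Related estimates for expected projections appear in [DLLM20].

By sign symmetry, $\mathbb EP$ is diagonal. If $g_i$ denotes the $i$th row of $\Omega$, then

$$P_{ii}=\lambda_i^p\,g_i^\top\Big(\sum_j\lambda_j^pg_jg_j^\top\Big)^{-1}g_i\le(\lambda_i/t)^p\,g_i^\top\Big(\sum_{j\ne i}c_jg_jg_j^\top\Big)^{-1}g_i.$$

The expected trace of the last inverse is convex and nonincreasing in $(c_j)_{j\ne i}$. This vector dominates a convex combination of indicators of sets of size $2k+1$. For each such indicator, the expected inverse is the inverse Wishart mean $I_k/k$, which has trace $1$. Since also $P_{ii}\le1$, we get $\mathbb EP_{ii}\le c_i$.

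By (5) and (10),

$$\mathbb E\langle P,M_B\rangle\le\int\langle P_u,M_B\rangle\,d\pi_t(u)\le552\gamma(1-4a)^{-p}\sum_ic_i\lambda_i.$$

Here $4ap\le1$ and $\sum_ic_i\lambda_i\le\|M\|_{(2k+2)}\le4\|M\|_{(k)}$. ∎

## C Deferred proofs from Section 5

*Proof of Corollary 1.* Run Algorithm 3 with failure probability $\delta/2$, and write $\lambda_i=\lambda_i(M)$.

*Part 1.* By (2), $\sum_{i\le k}|\lambda_i-\lambda_i(\Sigma)|=O(\gamma)\|\Sigma\|_{(k)}$. So it suffices to estimate the spectrum of $M$.

Let $t_1=\gamma\tau/d$ and $t_{j+1}=t_j+\gamma\max(t_j,\tau/d)$, stopping once $\tau$ is passed. There are $\widetilde O(1/\gamma)$ grid points. The function $\psi$ of Lemma 4 that rises from $t_j$ to $t_{j+1}$ has relative width $\omega=\gamma\max(1,\frac{\tau}{dt_j})\le1$. Then $(1+\tau/t_j)/\omega^2=O(d/\gamma^2)$, so each application of $\psi(M)$ costs $\widetilde O(nd)$.

Let $\nu(t)$ be the number of eigenvalues above $t$. Estimate $\|\psi(M)\|_{\mathrm F}^2$ by JL with $\widetilde O(\gamma^{-2})$ columns, rescale slightly, and round values below $\frac12$ to zero. With probability $1-\delta/2$, this gives numbers satisfying

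$$\nu(t_{j+1})\le\hat\nu_j\le(1+\gamma)\nu(t_j)\quad\text{for all }j,$$

in total time $\widetilde O(nd/\gamma^3)$. Let $\hat\lambda_i$ be the largest $t_j$ with $\hat\nu_j\ge i$, or zero if there is none. Then

$$\lambda_i-O(\gamma)(\lambda_i+\tau/d)\le\hat\lambda_i\le\lambda_{\lceil i/(1+\gamma)\rceil}.$$

The claim follows from $k\tau/d\le\|M\|_{(k)}$ and

$$\sum_{i\le k}\lambda_{\lceil i/(1+\gamma)\rceil}\le\int_0^k\lambda_{\lceil x/(1+\gamma)\rceil}\,dx\le(1+\gamma)\|M\|_{(k)}.$$

*Part 2.* The matrix $E=M-(1-\gamma)\Sigma$ is PSD. For PSD matrices and $p\ge1$, we have $\operatorname{Tr}(A+A')^p\ge\operatorname{Tr}A^p+\operatorname{Tr}A'^p$ [McC67]. So by (2), for a constant $C'$,

$$\|E\|_p^p\le\big((1+C'\gamma)^p-(1-\gamma)^p\big)\|\Sigma\|_p^p\le p(C'+1)\gamma(1+C'\gamma)^{p-1}\|\Sigma\|_p^p.$$

Take $p$th roots and use $\|M-\Sigma\|_p\le\|E\|_p+\gamma\|\Sigma\|_p$. ∎
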